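# Label Efficient Learning of Convex Classes: A Cube Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worth of a label in on-line prediction when the outcomes are continuous and the target is a convex combination of experts. Suppose the class of targets has sequential fat-shattering dimension $d$ at scale $\epsilon$, and the learner wants average absolute loss $O(\epsilon)$ on an adversarial sequence. Without convexity it may need $d/\epsilon$ labels. We show that about $d/\epsilon^{1/3}$ labels suffice for every convex class, and that the exponent $1/3$ cannot be lowered. When the entropy of the class grows like a power of $1/\epsilon$ less than one, a query by committee algorithm needs only a constant number of labels per bit, even if the experts are inaccurate. As a consequence we obtain the optimal number of labels, up to logarithms, for every convex class whose dimension follows a power law.

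## 1 INTRODUCTION

A learner that pays for its labels would like to know how much each one buys. Helmbold and Panizza [HP97] made this question precise with their label efficient prediction model. An adversary presents $T$ instances, the learner predicts the label of each, and it sees only the labels that it requests. For Boolean labels and $N$ experts, one of them perfect, they showed that $L$ requests placed at random hold the expected number of mistakes to $(T/L)\lg N$. They also gave a lower bound of order $T/L$ for $L\le N/3$. A learner aiming at error rate $\epsilon$ thus pays about $1/\epsilon$ labels for each bit that it must learn. The price is high because the informative trials are rare and look like all the others.

Helmbold and Panizza regarded the Boolean case as a first step toward continuous outcomes, convex combinations of experts, and inaccurate experts. This paper is about that setting. We find that convexity changes the price of a bit, and we determine the new price.

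Let $F$ be a class of $[0,1]$-valued functions, and suppose that the labels are within $\epsilon$ of some member of $F$. We ask how many labels are needed for average absolute loss $O(\epsilon)$, however long the sequence is. The role of $\lg N$ is played by the sequential fat-shattering dimension $d$ of $F$ at a scale of order $\epsilon$ [RST15]. Every class needs about $d$ labels. Random requests show that $O(d/\epsilon)$ are enough, and some classes need that many. Omitting logarithmic factors, we prove the following.

- Every convex class can be learned with $d/\epsilon^{1/3}$ labels. More generally, $L\ge d$ labels give loss $3\epsilon T+\epsilon^{2/3}d\,T/L$, where random requests give $O(\epsilon T+d\,T/L)$ (Theorem 6).
- Some convex hulls of finitely many experts need $d/\epsilon^{1/3}$ labels, even when the labels are exact. The term $\epsilon^{2/3}d\,T/L$ is tight throughout the tradeoff (Theorem 10).
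- If a convex class has entropy $D$ at scale $\epsilon$, and its entropy grows at finer scales with exponent less than one, then $O(D)$ labels suffice. This result allows inaccurate experts, and it fails for every exponent greater than one (Theorem 11).
- Every convex class whose dimension grows as $\epsilon^{-q}$, for any $q>0$, has label complexity $\epsilon^{-q}$ (Corollary 13).

The closest earlier work is that of Cesa-Bianchi, Lugosi, and Stoltz [CBLS05], who showed that random requests give the optimal worst-case regret against $N$ experts. To our knowledge, no bound in terms of $d$ better than that of random requests was known for general convex classes. Sekhari *et al.* [SSSW23] treat general classes with adversarial instances, but their label bounds depend on the eluder dimension, which can be infinite for a convex class with finite $d$. For linear classes, Lewis weight sampling gives label bounds in terms of the linear dimension, both off-line [MMWY22] and on-line [CLS22]. Our bounds involve neither quantity.

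Our last algorithm descends from query by committee [SOS92, FSST97]. Request probabilities that follow the disagreement of exponentially weighted experts have been studied in [HZC22, CHE23]. What we add is the construction of a suitable log-concave prior for a general convex class, which lets the request probability fall to zero with the disagreement.

Section 2 defines the model, and Section 3 collects some simple algorithms and adversaries. Section 4 proves the cube root law, and Section 5 analyzes query by committee.

## 2 NOTATION AND MODEL

Let $F$ be a nonempty class of functions from a set $X$ to $[0,1]$. The class is *convex* if it is closed under convex combinations. The adversary fixes a sequence $(x_1,y_1),\ldots,(x_T,y_T)$ in $X\times[0,1]$. The learner knows $F$ and $T$ and may randomize. On trial $t$:

1. the learner receives $x_t$;
2. it predicts $\hat y_t\in[0,1]$;
3. it decides whether to request $y_t$.

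As in [HP97], a trial on which the label is requested is not charged. The learner's *loss* is the sum of $|\hat y_t-y_t|$ over the other trials. Charging every trial would add at most the number of requests.

Throughout, $0<\epsilon\le1/2$. A sequence is *$\epsilon$-consistent* if some $f\in F$ has $|f(x_t)-y_t|\le\epsilon$ for all $t$. The *label complexity* $\mathcal L_F(\epsilon)$ is the infimum of the numbers $L$ with the following property: for every $T$, some learner expects at most $L$ requests and at most $20\epsilon T$ loss on every $\epsilon$-consistent sequence of length $T$. The constant 20 is chosen so that one definition serves all our bounds.

Consider a complete binary tree in which each internal node carries an instance $x$ and a number $z$. The tree is *$\delta$-shattered* by $F$ if for every branch some $f\in F$ has $f(x)\ge z+\delta$ at each right turn and $f(x)\le z-\delta$ at each left turn. The *dimension* $d_F(\delta)$ is the largest depth of such a tree. The empty class has dimension $-1$.

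By the *scales* we mean those of the numbers $\epsilon,2\epsilon,4\epsilon,\ldots$ that are at most 1. Mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. Constants in $O(\cdot)$ are absolute unless we say otherwise.

## 3 SIMPLE ALGORITHMS AND ADVERSARIES

Nothing in this section uses convexity. We start with the real-valued form [RST15] of Littlestone's standard optimal algorithm [Lit88].

**Lemma 1** *Let $G$ be a bounded class of real functions with $d_G(\delta)$ finite, and let $\nu\ge0$. There is a deterministic predictor $\mathrm{SOA}(G,\delta,\nu)$ that changes its state only when its prediction misses the label by more than $\nu+2\delta$. Call such a trial an update. If all labels are within $\nu$ of one member of $G$, there are at most $d_G(\delta)$ updates.*

**Proof.** The state is a set $V$, initially $G$. On instance $x$, predict the supremum $\hat y$ of those $z$ for which $\{g\in V:g(x)\ge z\}$ has the same dimension as $V$. If $V$ is empty, predict 0. On an update with label $y$, keep only the $g$ with $|g(x)-y|\le\nu$.

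If $y>\hat y+\nu+2\delta$, the dimension drops by the definition of $\hat y$. If $y<\hat y-\nu-2\delta$, then $\{g\in V:g(x)\ge y+\nu+2\delta\}$ has the dimension of $V$. The new state cannot have that dimension too, since the two trees could then be joined under $x$. So each update lowers the dimension, while the target stays in $V$. □

The next theorem combines the random requests of [HP97] with a multi-scale predictor in the manner of [DG22].

**Theorem 2** *For any $F$ and $0<L\le T$, there is a learner that requests each label with probability $L/T$ and whose expected loss on $\epsilon$-consistent sequences is at most*
$$6\epsilon T+12\,\frac TL\sum_{\Delta}\Delta\,d_F(\Delta),$$
*where the sum is over the scales. Hence $\mathcal L_F(\epsilon)\le\epsilon^{-1}\sum_\Delta\Delta\,d_F(\Delta)\le2d_F(\epsilon)/\epsilon$.*

**Proof.** For each scale run $\mathrm{SOA}(F,\Delta,\Delta)$ on the requested trials. Let $J_\Delta$ be the set of points of $[0,1]$ within $3\Delta$ of its prediction on $x_t$. At the largest scale this is all of $[0,1]$. Intersect these intervals from the largest scale downward for as long as the intersection is nonempty, and predict a point of it.

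If $y_t$ lies in every interval, the loss is at most $6\epsilon$. Otherwise let $\Delta$ be the largest scale with $y_t\notin J_\Delta$. Both $y_t$ and the prediction lie in $J_{2\Delta}$, so the loss is at most $12\Delta$. Each trial with $y_t\notin J_\Delta$ causes an update with probability $L/T$, so the expected number of such trials is at most $d_F(\Delta)T/L$. □

Our adversaries repeat instances in blocks, as in Theorem 1 of [HP97]. Consider a random $\epsilon$-consistent list of pairs that takes finitely many values. Call it *$\beta$-hard* if two conditions hold. First, the earlier pairs determine whether the list continues and what the next instance is. Second, given the earlier pairs, every prediction of the next label has expected loss at least $\beta$.

**Lemma 3** *Suppose a $\beta$-hard list has length at most $n$ and expected length $\bar n$, and let $T$ be a multiple of $n$. A learner that expects at most $L$ requests can be forced to have expected loss at least $\beta(\bar n-L)T/n$.*

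**Proof.** Repeat each pair for a block of $T/n$ trials, and pad the sequence with copies of the last pair. Given the earlier pairs, the learner's behavior in a block up to its first request there is independent of that block's label. The expected loss is therefore at least $\beta T/n$ times the expected number of blocks without a request. That number is at least $\bar n-L$. □

We first show that the dimension is a lower bound for every class. This is the only lower bound in which we use the adversary's freedom to move labels by $\epsilon$.

**Theorem 4** *For any $F$, we have $\mathcal L_F(\epsilon)\ge d_F(41\epsilon)/(5\ln(6/\epsilon))$.*

**Proof.** Take a $41\epsilon$-shattered tree of depth $d$ and attach a witnessing function to each leaf. Round all function values down to multiples of $\epsilon$, leaving at most $2/\epsilon$ possible values. Walk down from the root while maintaining a set $V$ of leaves, initially all of them.

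If one child has more than $3/4$ of $V$ below it, move there and discard the rest of $V$. Otherwise move to a child chosen by a fair coin. Among the members of $V$ below that child, keep those having the most common rounded value at the instance just passed. Append this instance and value to the list. The two possible labels differ by at least $81\epsilon$, so the list is $40\epsilon$-hard.

Consider the fraction of the leaves below the current node that lie in $V$. It starts at 1 and never exceeds 1. A move of the first kind multiplies it by at least $3/2$, and a move of the second kind by at least $\epsilon/4$. The list therefore has at least $n=\lceil d\ln(3/2)/\ln(6/\epsilon)\rceil$ pairs. Truncate it to that length. By Lemma 3, loss $20\epsilon T$ requires $L\ge n/2$. □

The second adversary makes the learner search for a string $\sigma\in[k]^w$ one symbol at a time, where $[k]=\{1,\ldots,k\}$ and $k\ge2$. The instances are the pairs $(v,a)$ with $v\in[k]^{j-1}$, $1\le j\le w$, and $a\in[k]$. Call $F$ a *$(w,k)$ search class* if for every $\sigma$ it contains a function $f_\sigma$ with
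$$f_\sigma(v,a)=\mathbf 1[\sigma_j=a]\qquad\text{whenever }v=\sigma_1\cdots\sigma_{j-1}.\tag{1}$$

**Theorem 5** *Let $F$ be a $(w,k)$ search class and $T$ a multiple of $w(k-1)$. A learner that expects at most $w(k-1)/4$ requests can be forced to have expected loss at least $T/(4k)$, using exact labels.*

**Proof.** Choose $\sigma$ uniformly. For $j=1,\ldots,w$, list the instances $(\sigma_1\cdots\sigma_{j-1},a)$ for $a=1,\ldots,\min\{\sigma_j,k-1\}$, labeled by $f_\sigma$. Given the earlier pairs, the label is 1 with probability $1/(k-a+1)\in[1/k,1/2]$. So the list is $(1/k)$-hard. Its length is at most $n=w(k-1)$ and its expected length is at least $n/2$. Apply Lemma 3. □

If the values not fixed by (1) are set to 0, each $f_\sigma$ has only $w$ ones, and the class $\{f_\sigma\}$ has dimension at most $w$. For small $\epsilon$, taking $k=\lfloor1/(81\epsilon)\rfloor$ gives $\mathcal L_F(\epsilon)=\Omega(w/\epsilon)$. Without convexity, then, the bound $2d_F(\epsilon)/\epsilon$ is optimal up to a constant.

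## 4 ON-LINE PREDICTION WITH A CONVEX CLASS

We now come to the main result. In Sections 4.1–4.3, $F$ is convex and $d=\max\{1,d_F(\epsilon)\}$ is finite.

**Theorem 6** *There is an absolute constant $c$ with the following property. Let $L\ge2$ be an integer with $L\ge c\,d\ln^3(L/\epsilon)$. For every $T$ there is a learner that never requests more than $L$ labels and whose expected loss on every $\epsilon$-consistent sequence is at most*
$$3\epsilon T+c\,\epsilon^{2/3}\,d\,\ln^3(L/\epsilon)\,\frac TL .$$
*In particular, $\mathcal L_F(\epsilon)=O\big(d\,\epsilon^{-1/3}\ln^3(d/\epsilon)\big)$.*

The learner's predictions are simply those of SOA. The whole gain comes from its choice of when to ask, which we obtain from a game.

### 4.1 A GAME WITH ABSTENTIONS

In the game $\mathcal G(m)$, for $m\ge2$, the adversary presents an $\epsilon$-consistent sequence of length $m$, and every label is revealed at the end of its trial. The predictions $\hat y_t$ are made by $\mathrm{SOA}(F,\epsilon,\epsilon)$. After seeing the history $h_t=(x_1,y_1,\ldots,x_{t-1},y_{t-1},x_t)$, the player decides whether to abstain. Abstaining costs 1. Not abstaining costs
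$$c_t=\big(|y_t-\hat y_t|/\epsilon\big)^{2/3}\cdot\mathbf 1\big[|y_t-\hat y_t|>3\epsilon\big].$$
A Boolean game of a similar kind appears in [SZB10].

A player that never abstains pays at most $d\epsilon^{-2/3}$. Convexity brings this down to about $d$. Write $\ell=\ln(m/\epsilon)$.

**Theorem 7** *There is a deterministic rule for $\mathcal G(m)$ whose total cost is $O(d\ell^3)$ on every $\epsilon$-consistent sequence of length at most $m$.*

The proof rests on the following lemma, which says that few large errors can come as a surprise.

**Lemma 8** *Consider a random $\epsilon$-consistent sequence of length $m$ that takes finitely many values. Let $\Delta$ be a scale and put $\rho=(\epsilon/\Delta)^{2/3}$. Let $S_t=\mathbf 1[|y_t-\hat y_t|>3\Delta]$ and $s_t=\Pr(S_t=1\mid h_t)$. Then*
$$\mathbf E\sum_{t=1}^m\min\{s_t,\rho\}=O(\rho\,d\,\ell^2).$$

**Proof of Theorem 7.** A randomized rule assigns an abstention probability to every history. These rules form a convex set that is compact in the product topology, and the expected cost on a fixed sequence is continuous and affine in the rule. By the minimax theorem [Sio58], it suffices to bound the cost of the best reply to a finitely supported distribution on sequences. That cost is $\mathbf E\sum_t\min\{1,\mathbf E[c_t\mid h_t]\}$.

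If $c_t>0$, then $3\Delta<|y_t-\hat y_t|\le6\Delta$ for some scale $\Delta$, and so $c_t\le4/\rho_\Delta$. Here the subscript shows the dependence on the scale. Hence
$$\min\{1,\mathbf E[c_t\mid h_t]\}\le4\sum_\Delta\frac{\min\{s_{t,\Delta},\rho_\Delta\}}{\rho_\Delta}.$$
There are $O(\ell)$ scales, so Lemma 8 bounds the cost of the best reply by $O(d\ell^3)$.

Now take a minimax rule, and abstain exactly when its abstention probability is at least $1/2$. This at most doubles the cost of each trial. The bound also covers shorter sequences, since they can be extended by repetition and costs are nonnegative. □

### 4.2 EXPLOITING CONVEXITY

The idea behind Lemma 8 is as follows. Draw $k$ independent targets. Their average belongs to $F$, so about $d$ updates describe it. One of the targets then accounts for only about $d/k$ of the information in this description, as in direct sum arguments [BJKS04].

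To read that target from the description we must subtract the others. This means learning their sum from labels with relative error about $k\epsilon/\Delta$. These errors depend on the target and could leak information about it. We mask them with noise and pay for the leak only on updates, a device borrowed from differential privacy [HR10]. The leak is then about $d(k\epsilon/\Delta)^2$. The two amounts balance at $k=1/\rho$.

To turn information into a count of surprises we use a change of measure, in the spirit of [RZ16]. Put $\theta_t=\min\{1,\rho/s_t\}$, with $\theta_t=1$ if $s_t=0$. Then
$$\mathbf E\sum_t\min\{s_t,\rho\}=\mathbf E\sum_t\theta_tS_t.\tag{2}$$

**Lemma 9** *Let $P$ and $Q$ be joint laws of the random sequence and some further variables, and let $A_1,\ldots,A_m$ be $\{0,1\}$-valued functions of these. Suppose $Q$ can be generated so that each $A_t$ is a function of $h_t$ and of one random variable $\omega$ that is independent of the sequence. Then*
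$$\mathbf E_P\sum_t\theta_tS_tA_t\le2\rho\,\mathbf E_P\sum_tA_t+\mathrm{KL}(P\|Q).$$

**Proof.** Since $e^\theta\le1+2\theta$ on $[0,1]$,
$$\mathbf E_Q[e^{\theta_tS_tA_t}\mid h_t,\omega]\le1+2\theta_ts_tA_t\le e^{2\rho A_t}.$$
Thus $\Phi=\sum_t(\theta_tS_t-2\rho)A_t$ satisfies $\mathbf E_Qe^\Phi\le1$. The claim follows from the Donsker–Varadhan inequality $\mathbf E_P\Phi\le\mathrm{KL}(P\|Q)+\ln\mathbf E_Qe^\Phi$. □

**Proof of Lemma 8.** Lemma 1 gives $\mathbf E\sum_ts_t\le d$, which settles the case $\rho\ge(40\ell)^{-2}$. Assume from now on that $\rho<(40\ell)^{-2}$. Put $k=\lceil1/\rho\rceil$ and $b=\Delta/(4\ell)$. Since $\epsilon=\Delta\rho^{3/2}$,
$$5k\epsilon\le10\Delta\sqrt\rho\le b\le\Delta/4.\tag{3}$$

*Step 1: a shared description.* Attach to each possible sequence a function in $F$ witnessing its consistency. Let $R_1,\ldots,R_k$ be independent copies of the sequence together with its witness, and call the witnesses $f_1,\ldots,f_k$. By convexity, $\bar f=\frac1k\sum_jf_j$ lies in $F$.

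Run $\mathrm{SOA}(F,\epsilon,\epsilon)$ on the instances of $R_1,\ldots,R_k$ in that order, labeled by $\bar f$ rounded down to a multiple of $\epsilon$. Let $Z$ record the positions and labels of the updates. From $Z$ and the instances up to any given one, we can compute $\bar f$ at that instance to within $4\epsilon$. We use the recorded label on an update and the prediction otherwise.

There are at most $d$ updates, and $k\le1/\epsilon$ by (3). So $Z$ takes at most $(1+2km/\epsilon)^d\le e^{3d\ell}$ values. By the chain rule,
$$\sum_iI(R_i;Z\mid R_1,\ldots,R_{i-1})\le3d\ell.$$
Since the copies are independent, there is an $i$ for which $U=(Z,R_1,\ldots,R_{i-1})$ satisfies
$$I(R_i;U)\le3d\ell/k\le3\rho\,d\ell.\tag{4}$$

We prove the lemma for this copy, and write $(x_t,y_t)$ for its sequence. Let $W=\sum_{j>i}f_j$. It is independent of $R_i$, and by convexity it lies in the dilated class $(k-i)F$. Multiply the estimate of $\bar f(x_t)$ by $k$ and subtract $\sum_{j<i}f_j(x_t)$. The result $u_t$ is a function of $U$ and $x_1,\ldots,x_t$, and
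$$|u_t-y_t-W(x_t)|\le5k\epsilon.\tag{5}$$

*Step 2: learning the other targets.* Let $\xi_1,\ldots,\xi_m$ be independent of each other and of everything else, with density $e^{-|\xi|/b}/(2b)$. Run $\mathrm{SOA}((k-i)F,\Delta/8,3\Delta/4)$ on $x_1,\ldots,x_m$ with labels
$$z_t=u_t-y_t+\xi_t.$$
Let $\hat w_t$ be its prediction, and let $M_t=\mathbf 1[|z_t-\hat w_t|>\Delta]$ indicate its updates.

By (3) we have $k\epsilon\le\Delta/8$, so $(k-i)F$ has dimension at most $d$ at scale $\Delta/8$. Also $\Pr(|\xi_t|>\Delta/2)=e^{-2\ell}\le m^{-2}$. By (3) and (5), with probability at least $1-1/m$ every $z_t$ is within $3\Delta/4$ of $W(x_t)$. Therefore
$$\mathbf E\sum_tM_t\le d+1.\tag{6}$$

Regard $g_t=u_t+\xi_t-\hat w_t$ as a guess at $y_t$. Its error is $g_t-y_t=z_t-\hat w_t$. Raise an alarm $G_t=\mathbf 1[|g_t-\hat y_t|>2\Delta]$ when the guess is far from the prediction. The triangle inequality gives
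$$S_t\le G_t+M_t\qquad\text{and}\qquad G_t\le M_t+\mathbf 1[|y_t-\hat y_t|>\Delta].\tag{7}$$
Since $\Delta\ge3\epsilon$ by (3), Lemma 1 and (6) give $\mathbf E\sum_tG_t\le2d+1$.

*Step 3: surprises that raise an alarm.* The alarm $G_t$ is a function of $h_t$, $U$, and the noise $\xi$. Apply Lemma 9 with $P$ the law of $(R_i,U,\xi)$ and $Q$ the product of its three marginals. Then $\mathrm{KL}(P\|Q)=I(R_i;U)$, so (4) gives
$$\mathbf E\sum_t\theta_tS_tG_t\le2\rho(2d+1)+3\rho\,d\ell.\tag{8}$$

*Step 4: surprises that coincide with an update.* Let $o_t=z_t$ if $M_t=1$, and let $o_t$ be a blank symbol otherwise. Because SOA changes state only on updates, $\hat w_t$ is a function of $x_1,\ldots,x_t$ and $o_1,\ldots,o_{t-1}$.

Now let $P$ be the law of $(R_1,\ldots,R_k,o_1,\ldots,o_m)$. Let $Q$ be the law obtained when $z_t$ is replaced by $W(x_t)+\xi_t$. Under $Q$, each $M_t$ is a function of $h_t$ and $(W,\xi)$, which is independent of $R_i$. So Lemma 9 applies, and it remains to bound $\mathrm{KL}(P\|Q)$.

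Let $P_t$ and $Q_t$ be the laws of $o_t$ given all the copies and $o_1,\ldots,o_{t-1}$. They are images, under the same map, of two Laplace laws whose centers differ by at most $5k\epsilon$. Their density ratio therefore lies in $[e^{-\alpha},e^\alpha]$, where
$$\alpha=5k\epsilon/b\le40\ell\sqrt\rho\le1.$$
Let $p$ and $p'$ be the probabilities of a non-blank value under $P_t$ and $Q_t$. In the divergence $\chi^2(P_t\|Q_t)$, the non-blank values contribute at most $(e^\alpha-1)^2p'$. The blank contributes $(p-p')^2/(1-p')$. Since $|p-p'|$ is at most both $(e^\alpha-1)p'$ and $(e^\alpha-1)(1-p')$, this is also at most $(e^\alpha-1)^2p'$. Using $p'\le e^\alpha p$, we get
$$\mathrm{KL}(P_t\|Q_t)\le\chi^2(P_t\|Q_t)\le2(e^\alpha-1)^2e^\alpha p\le17\alpha^2p.$$

The expectation of $p$ under $P$ is $\mathbf EM_t$. The chain rule and (6) give $\mathrm{KL}(P\|Q)\le17\alpha^2(d+1)$. Thus
$$\mathbf E\sum_t\theta_tS_tM_t\le(2\rho+17\alpha^2)(d+1)=O(\rho\,d\ell^2).\tag{9}$$
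Combining (2), (7), (8), and (9) proves the lemma. □

### 4.3 THE PREDICTION STRATEGY

If $L\ge T$ the learner requests every label. Otherwise it plays $\mathcal G(L)$ with the rule of Theorem 7, entering into the game only the trials whose labels it requests.

**Prediction Strategy CR.**

- On receiving $x_t$, find the prediction of SOA and the decision of the rule as if $x_t$ were the next instance of the game. Predict as SOA does.
- If the rule abstains, request the label. Otherwise request it with probability $p=L/(4T)$.
- If the label is requested, append $(x_t,y_t)$ to the game. After $L$ requests, stop requesting and predict arbitrarily.

**Proof of Theorem 6.** Let $v=O(d\ln^3(L/\epsilon))$ be the cost bound of Theorem 7. For large enough $c$ we have $L\ge2v$ and $L\ge24\ln(1/\epsilon)$.

The requested trials form an $\epsilon$-consistent sequence, so at most $v\le L/2$ of them are abstentions. Exhausting the budget therefore takes at least $L/2$ successful coin tosses, while at most $L/4$ are expected. By the Chernoff bound this has probability at most $e^{-L/12}\le24\epsilon/L$.

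Now consider the trials before exhaustion on which the rule does not abstain. On each of them the cost $c_t$ is determined before the coin is tossed, and it is paid in the game with probability $p$. The expected sum of these costs is thus at most $v/p$. Since $|y_t-\hat y_t|\le1$, we have
$$|y_t-\hat y_t|\le3\epsilon+\epsilon^{2/3}c_t.$$
The expected loss is at most $3\epsilon T+4\epsilon^{2/3}vT/L+24\epsilon T/L$, as required. □

**Remark:** The proof also works against an adversary that reacts to past requests, provided the whole sequence is $\epsilon$-consistent. For the loss $|y-\hat y|^r$ with any $r\ge2/3$, including the square loss, it gives the same bound with $(3\epsilon)^rT$ in place of $3\epsilon T$.

### 4.4 A MATCHING LOWER BOUND

The exponent in Theorem 6 arose from balancing two terms in a proof, but it is the true exponent. Condition (1) fixes $f_\sigma$ only along the path to $\sigma$. We choose the other values so that the convex hull is small.

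**Theorem 10** *For any integers $w$ and $k$ with $2\le k\le1/\epsilon\le w$, there is a $(w,k)$ search class $F$ that is the convex hull of $k^w$ experts and has the following property. For every $\delta\le\epsilon$, it can be covered by*
$$\exp\Big(O\big(w\,\epsilon^{-2/3}\,(\epsilon/\delta)\ln^3(1/\delta)\big)\Big)$$
*balls of radius $3\delta/4$ in the supremum norm. In particular, $d_F(\epsilon)=O(w\,\epsilon^{-2/3}\ln^3(1/\epsilon))$.*

**Proof.** We use a standard low rank approximation to the identity matrix obtained from a code (see [Alo09]). Put $A=\epsilon^{-1/3}$ and choose a prime $r$ with $A\lg k\le r\le2A\lg k$. Assign to the elements of $[k]$ distinct polynomials of degree less than $\lceil\lg k\rceil$ over the field with $r$ elements. Let $J(a,b)$ be the fraction of points at which the polynomials of $a$ and $b$ agree. Then $J(a,a)=1$, and $0\le J(a,b)\le1/A$ for $a\ne b$. Also $J$ has rank at most $r^2$, being a sum of one rank one matrix for each point and value.

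For $v$ of length $j-1$, let $f_\sigma(v,a)$ be $\mathbf 1[\sigma_j=a]$ if $v$ is a prefix of $\sigma$, and $J(\sigma_j,a)$ otherwise. Let $F$ be the convex hull of these functions. For a distribution $\lambda$ on strings, write $\lambda(v)$ for the mass of the strings with prefix $v$. The corresponding member of $F$ is
$$f_\lambda(v,a)=\sum_\sigma\lambda(\sigma)J(\sigma_j,a)-\sum_{b\ne a}\lambda(vb)J(b,a).\tag{10}$$

The first term is bounded by 1 and ranges over a linear space of dimension at most $wr^2$. It can therefore be covered to within $\delta/4$ by $(12/\delta)^{wr^2}$ functions. The second term is at most $\lambda(v)/A$, so it matters at only $O(1/(A\delta))$ prefixes of each length. Appendix A shows that it can be covered to within $\delta/2$ by $\exp(O(w\ln(1/\delta)/(A\delta)))$ functions. Since $r^2=O(\epsilon^{-2/3}\ln^2(1/\epsilon))$ and $1/(A\delta)=\epsilon^{-2/3}(\epsilon/\delta)$, the covering bound follows.

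Finally, a $\delta$-shattered tree of depth $d$ gives $2^d$ functions at pairwise distance at least $2\delta$. Each ball contains at most one of them. □

Take $\epsilon$ small and $k=\lfloor1/(81\epsilon)\rfloor$. Theorems 5 and 10 give
$$\mathcal L_F(\epsilon)=\Omega(w/\epsilon)=\Omega\!\left(\frac{d_F(\epsilon)\,\epsilon^{-1/3}}{\ln^3(1/\epsilon)}\right).$$
For general $k$, they show that $L=w(k-1)/4$ labels leave loss $\Omega(wT/L)$. Up to logarithms, this is at least $\epsilon^{2/3}d_F(\epsilon)\,T/L$. Letting $k$ run from $\epsilon^{-2/3}$ to $\epsilon^{-1}$ matches Theorem 6, up to logarithms, over the whole range in which its second term dominates.

## 5 QUERY BY COMMITTEE

Theorem 6 looks at the class at a single scale. The hard class of Theorem 10 keeps growing at finer scales, at a rate of about $1/\delta$. We now show that if the growth is any smaller power, each label is worth a constant fraction of a bit.

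Let $H_F(\delta)$ be the supremum, over finitely supported distributions $\mu$ on $X$, of the logarithm of the number of closed $L_1(\mu)$ balls of radius $\delta$ needed to cover $F$.

**Theorem 11** *Let $F$ be convex, $0<q<1$, and $D\ge1$. Suppose that $H_F(\delta)\le D(\epsilon/\delta)^q$ for all $\delta\le\epsilon$. For any $T$, any $K\ge0$, and any $0<\gamma\le1/8$, there is a learner with the following property. On every sequence for which some $f\in F$ has $\sum_t|f(x_t)-y_t|\le K$, its expected loss is at most*
$$(1+10\gamma)K+16\epsilon T,$$
*and it expects $O(D/\gamma^2)$ requests, where the constant depends only on $q$.*

The statement is false for every $q>1$. Indeed, the class of Theorem 10 then satisfies the hypothesis with $D$ of order $w\epsilon^{-2/3}\ln^3(1/\epsilon)$, yet it needs order $w/\epsilon$ labels.

The learner uses a prior that is uniform on a slightly thickened copy of $F$. Thickening by a ball could make the volume ratio depend on the number of instances. The next lemma, proved in Appendix B, finds a shape that avoids this.

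**Lemma 12** *Let $B$ be the unit ball of a norm on $\mathbf R^n$, and let $0<q<1$ and $D\ge1$. Suppose that for all $\delta\le\epsilon$ the compact convex set $F$ is covered by $\exp(D(\epsilon/\delta)^q)$ translates of $\delta B$. Then there is a convex body $C\subseteq3\epsilon B$ with*
$$\operatorname{vol}(F+C)\le e^\kappa\operatorname{vol}(C),\qquad\kappa=22\cdot8^{q/(1-q)}D.\tag{11}$$

Assume first that $X$ is finite, and regard $F$ as a subset of $\mathbf R^X$. We may replace it by its closure. For a body $C$ satisfying (11), let $a_C(x)$ be the mean of $|\xi(x)|$ for $\xi$ uniform on $C$.

Given a distribution $\mu$ on $X$, average it with the uniform distribution and apply Lemma 12 to the resulting $L_1$ norm. This yields a $C$ with $\sum_x\mu(x)a_C(x)\le6\epsilon$. By the minimax theorem there is a finitely supported random body $C$, always satisfying (11), such that
$$\mathbf E\,a_C(x)\le7\epsilon\qquad\text{for every }x\in X.\tag{12}$$

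**Prediction Strategy QC.** Draw $C$, let $\nu_1$ be uniform on $F+C$, and put $\eta=\kappa/(\gamma K+\epsilon T)$. On trial $t$, let $g$ and $g'$ denote independent draws from $\nu_t$.

- Predict the mean of $g(x_t)$, clipped to $[0,1]$.
- Let $\sigma_t=\mathbf E|g(x_t)-g'(x_t)|$ be the disagreement of the committee. Request the label with probability $p_t=\min\{1,\eta\sigma_t/\gamma\}$.
- If the label is requested, multiply the density by $\exp(-\lambda_t|g(x_t)-y_t|)$, where $\lambda_t=\gamma/\sigma_t$, and normalize. Otherwise leave it unchanged.

**Proof of Theorem 11.** Each $\nu_t$ has a log-concave density, since $F+C$ is a convex body and the absolute loss is convex. Hence $V=|g(x_t)-g'(x_t)|$ has a log-concave density on $[0,\infty)$, and $\sigma_t>0$. Any such variable satisfies $\mathbf EV^j\le j!\,(\mathbf EV)^j$ for integers $j\ge1$ [KPB61].

Let $Y=|g(x_t)-y_t|$, define $Y'$ likewise from $g'$, and let $b_t$ be the mean of $Y$ under $\nu_t$. Then $|\hat y_t-y_t|\le b_t$. Also $\sigma_t\le2b_t$, so $\lambda_tb_t\ge\gamma/2$. By Jensen's inequality, symmetry, and $|Y-Y'|\le V$,
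$$\mathbf Ee^{-\lambda_t(Y-b_t)}\le\mathbf Ee^{-\lambda_t(Y-Y')}\le\mathbf E\cosh(\lambda_tV)\le\sum_{j\ge0}\gamma^{2j}\le e^{2\gamma^2}\le e^{4\gamma\lambda_tb_t}.$$
The normalizing constant of an update is therefore at most $\exp(-(1-4\gamma)\lambda_tb_t)$.

Let $I_t$ indicate a request. The product of all the normalizing constants equals
$$\int\exp\Big(-\sum_tI_t\lambda_t|g(x_t)-y_t|\Big)\,d\nu_1(g).$$
Restrict this integral to $f+C$, which has measure at least $e^{-\kappa}$, and apply Jensen's inequality. Comparing the two bounds gives
$$(1-4\gamma)\sum_tI_t\lambda_tb_t\le\kappa+\sum_tI_t\lambda_t\big(|f(x_t)-y_t|+a_C(x_t)\big).$$
Since $p_t\lambda_t\le\eta$, taking expectations and using (12) yields
$$(1-4\gamma)\,\mathbf E\sum_tI_t\lambda_tb_t\le\kappa+\eta(K+7\epsilon T).\tag{13}$$

Loss is charged only on trials with $p_t<1$, and on these $p_t\lambda_t=\eta$. Dividing (13) by $(1-4\gamma)\eta$ bounds the expected loss by
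$$\frac{(1+\gamma)K+8\epsilon T}{1-4\gamma}\le(1+10\gamma)K+16\epsilon T.$$
Each request contributes at least $\gamma/2$ to the sum in (13), and the right side of (13) is at most $\kappa+\kappa/\gamma$. So the expected number of requests is at most $5\kappa/\gamma^2$.

It remains to treat infinite $X$. Any learner can be replaced by a table that gives two numbers for each observable history: its conditional probability of requesting, and its conditional mean prediction given no request. This preserves the law of the requests and does not increase the expected loss. Tables form a compact product space. On a fixed sequence, the two required bounds are closed conditions on finitely many entries. Any finitely many sequences involve finitely many instances, so by the finite case their conditions can be met together. By compactness, one table meets them all. □

For example, let $F$ be the convex hull of the experts $x\mapsto(1\pm\max\{x-a,0\})/2$, with $x,a\in[0,1]$. Its members are differences of convex functions with bounded values and slopes, so $H_F(\delta)=O(\delta^{-1/2})$ [Bro76]. With exact labels and $L$ expected requests, QC has loss $O(T/L^2)$. Random requests lose order $T/L$ while waiting for the first label.

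We can now settle every convex class whose dimension follows a power law.

**Corollary 13** *Let $F$ be convex with $d_F(\delta)=\Theta(\delta^{-q})$ as $\delta\to0$, where $q>0$. There are positive constants $c_1$ and $c_2$, depending on $F$, such that for all small $\epsilon$,*
$$c_1\,\frac{\epsilon^{-q}}{\ln(1/\epsilon)}\le\mathcal L_F(\epsilon)\le c_2\,\epsilon^{-q}\ln(1/\epsilon).$$

**Proof.** The lower bound is Theorem 4, and for $q\ge1$ the upper bound is Theorem 2.

For $q<1$ we use a theorem of Mendelson and Vershynin [MV03]. For any distribution $\mu$ and $0<\delta<1$, it bounds the logarithm of the $L_2(\mu)$ covering number at radius $\delta$ by $O(\ln(2/\delta))$ times the ordinary fat-shattering dimension at a fixed multiple of $\delta$. The ordinary dimension is at most the sequential one, so $H_F(\delta)=O(\delta^{-q}\ln(2/\delta))$.

Theorem 11 therefore applies with exponent $(1+q)/2$ and $D$ of order $\epsilon^{-q}\ln(1/\epsilon)$. With $K=\epsilon T$ and $\gamma=1/8$, the loss is below $20\epsilon T$. □

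## 6 CONCLUSIONS

At accuracy $\epsilon$, the worst-case price of a bit is about $1/\epsilon$ labels for general classes and $\epsilon^{-1/3}$ labels for convex classes. It falls to a constant for convex classes whose entropy grows with exponent less than one. Helmbold and Panizza observed that their optimal learner hedges through its requests and hardly at all through its predictions, and they asked whether this happens elsewhere. Strategy CR is such a case. Its predictions are deterministic given the labels it has seen, and it attains the optimal worst-case tradeoff up to logarithms.

Several questions remain. Both strategies rely on the minimax theorem, and we make no claim that they are computationally efficient. The cube root law is proved for $\epsilon$-consistent sequences, and we do not know whether it extends to inaccurate experts with a factor $1+O(\gamma)$ as in Theorem 11. That theorem assumes a sequence fixed in advance and a known bound $K$, and it leaves the exponent $q=1$ undecided. Finally, we have not tried to optimize the logarithms.

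## APPENDICES

### A The Covering Bound in Theorem 10

We cover the functions $(v,a)\mapsto\sum_{b\ne a}\lambda(vb)J(b,a)$ to within $\delta/2$.

Let $n=\lceil4k/(A\delta)\rceil$. Order the strings lexicographically and round the cumulative sums of $\lambda$ down to multiples of $1/n$. This gives a distribution $\lambda'$ supported on at most $n$ strings. The strings with a given prefix form an interval, so $|\lambda'(v)-\lambda(v)|\le1/n$ for every $v$. Replacing $\lambda$ by $\lambda'$ changes the function by at most $k/(An)\le\delta/4$.

Call a prefix $v$ of length less than $w$ *heavy* if $\lambda'(v)>A\delta/4$. Setting the function to zero at the other prefixes changes it by at most $\delta/4$. What remains is determined by the children of the heavy prefixes and their masses.

There are at most $4w/(A\delta)$ heavy prefixes, and they are closed under taking prefixes. The tree of prefixes with positive mass has at most $n$ leaves. Summing the number of children minus one over its internal nodes therefore gives less than $n$. So the heavy prefixes have at most $n+4w/(A\delta)$ children of positive mass in total.

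List the last symbol and the mass of each such child in depth-first order. The masses show which children are heavy and where each node's list of children ends, so the list determines the function. There are at most $(kn+1)^{n+4w/(A\delta)}$ lists. Since $k\le w$, $k\le1/\delta$, and $A\delta\le1$, the logarithm of this number is $O(w\ln(1/\delta)/(A\delta))$. □

### B Proof of Lemma 12

We build $C$ from the finest scale upward, keeping it nearly invariant under small translations, much as one builds a Følner set. Say that a convex body $C$ *absorbs* a compact convex set $A$ *at rate* $h$ if
$$\operatorname{vol}(C+tA)\le e^{ht}\operatorname{vol}(C)\qquad\text{for all }t\ge0.$$

*Claim.* Suppose $C$ absorbs $A'$ at rate $h$, and $A$ is covered by $e^N$ translates of $2A'$. Then for any $s>0$, the body $C+sA$ absorbs $A$ at rate $2h+N/s$.

To see this, let $\phi(t)=\ln\operatorname{vol}(C+tA)-\ln\operatorname{vol}(C)$. The covering gives $\phi(s)\le N+2hs$. By the Brunn–Minkowski inequality $\phi$ is concave, and $\phi(0)=0$. Hence $\phi(s+t)-\phi(s)\le t\phi(s)/s$, which is the claim.

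Now put $b=8^{1/(1-q)}$, and for $j\ge0$ put
$$\delta_j=\epsilon b^{-j},\qquad A_j=(F-F)\cap\delta_jB,\qquad N_j=4Db^{qj}.$$
Taking differences in a cover of $F$ at radius $\delta_j/2$ covers $F-F$ by at most $e^{N_j}$ balls of radius $\delta_j$. If such a ball contains a point $z$ of $F-F$, its intersection with $F-F$ lies in $z+2A_j$. So $F-F$ is covered by $e^{N_j}$ translates of $2A_j$.

Choose $J$ so large that $n(2/b)^J\le1$. The body $C_J=\epsilon B$ absorbs $A_J$ at rate $h_J=nb^{-J}$. For $j=J-1,\ldots,0$, let
$$C_j=C_{j+1}+(b/2)^jA_j.$$
By the claim, $C_j$ absorbs $A_j$ at rate $h_j=2h_{j+1}+N_{j+1}(2/b)^j$. Since $4b^{q-1}=1/2$,
$$h_0\le n(2/b)^J+4Db^q\sum_{j\ge0}(4b^{q-1})^j\le1+8Db^q.$$

Take $C=C_0$. Because $(b/2)^jA_j\subseteq2^{-j}\epsilon B$, we have $C\subseteq3\epsilon B$. The set $F$ lies in a translate of $F-F$, so it is covered by $e^{N_0}$ translates of $2A_0$. Therefore
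$$\ln\frac{\operatorname{vol}(F+C)}{\operatorname{vol}(C)}\le N_0+2h_0\le22\,b^qD=\kappa.$$
This proves the lemma. □
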